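# Source Identification Game with Inserted Training Samples: Oblivious Erasure and the Blinding Corruption Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study source identification with corrupted training when the source is recognised through a sample-wise fingerprint. Under the null hypothesis, the training and test sequences form i.i.d. pairs over finite alphabets, with maximal correlation $\rho$. Under the alternative they are independent, with the same marginals. The attacker may insert fake samples into the training sequence, but cannot alter, remove or reorder the genuine ones, and does not see the test sequence. The defender may use any test. We prove that insertions at a rate independent of the length drive the total mutual information between the two sequences to zero as the length grows. The attack is oblivious: both the positions and the values of the fake samples are chosen without looking at the data. In particular, an i.i.d. string can be written into the blanks of a random template of linear length so that the result is asymptotically independent of the string. For small $\rho$ the rate is of order $\rho^2\log(1/\rho)\log\log(1/\rho)$, and this order is optimal. A constant factor below it, both error probabilities can be made exponentially small, even if the attacker reads the training sequence. The constant factors depend only on the smallest marginal probability. By comparison, the blinding level under replacement for symmetric binary sources is $1/2$ for every $\rho>0$.

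## I. Introduction

A basic question of adversarial signal processing is how much corrupted training data a decision system can tolerate. Barni and Tondi formulated source identification as a game in [2], added training data in [3], and introduced the security margin in [4]. In [1] they allowed the attacker to corrupt the training sequence. They defined the *blinding corruption level*, the fraction of fake samples at which reliable identification becomes impossible. For memoryless sources and a defender limited to first order statistics, they computed this level and found that replacing samples is more harmful than adding them.

In many forensic problems, two sources have the same first order statistics and differ only in a fingerprint attached to the sample positions. The sensor noise of a camera is the standard example [5]. An added sample then has a second effect, because it displaces all the samples that follow it. Desynchronisation has long been known to defeat simple detectors [6]. We ask whether it can defeat every detector.

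Earlier results suggest that it cannot, once the sequences are long. An unknown alignment is a monotone path in the plane. Arias-Castro, Candès, Helgason and Zeitouni [7] showed that a directed path of length $n$ in a Gaussian lattice is detectable when its signal level is much larger than $1/\sqrt{\log n}$. Chatterjee and Zeitouni [8] extended this to an unknown starting point. In that model, every fixed signal is eventually found, however the path is chosen. Jeong and Pernice [9] showed that a uniformly planted subsequence of linear length in a random binary string can be told apart from an independent string.

In this paper we show that an attacker who also designs the *values* of the fake samples escapes this obstruction. We consider i.i.d. pairs over finite alphabets with maximal correlation $\rho$, and we let

$$\mathcal R(\rho)=\rho^2\,\log\frac{16}{\rho}\,\log\log\frac{16}{\rho}.$$

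With constants $c,C$ that depend only on the smallest marginal probability, the main results are the following.

1. For every $\rho\in(0,1]$, an oblivious attack with at most $C\mathcal R(\rho)n$ insertions makes the training and test sequences asymptotically independent (Theorem 1, Section IV). Their unnormalised mutual information, initially linear in $n$, tends to zero.
2. Taking $\rho=1$, we obtain an oblivious insertion channel with constant expansion whose output is asymptotically independent of its i.i.d. input (Corollary 1).
3. For small $\rho$, a single test achieves exponentially small errors against all attacks with at most $c\mathcal R(\rho)n$ insertions. The attacker may read the training sequence, but not the test sequence (Theorem 2, Section V).
4. For small $\rho$, the blinding level therefore has exact order $\mathcal R(\rho)$. For symmetric binary sources the level under replacement is $1/2$, so the ranking found in [1] is reversed (Section VI).

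An attacker who reads a string can erase it with linearly many insertions by completing it to a periodic string [14]. The point of Corollary 1 is that reading is unnecessary. Hiding data by adding chaff goes back to Rivest [15], in a model with authenticated packets. Input-independent increasing maps are also used in [13] to study pseudorandom codes.

Several of our tools have antecedents. The second moment method for hidden paths comes from [7] and rests on the unpredictable paths of [10], [11]. Our Lemma 1 refines the construction of Häggström and Mossel [11]. Lemma 4 combines the iterated quadratic statistics of [8], inspired by [18], with a selection of slopes in the spirit of Hoffman [12]. The summation by parts in Lemma 2 is the one behind the van Trees inequality [17]. The main new ingredient is a hierarchy of masks, which prevents evidence from accumulating across scales.

Section II fixes the notation and Section III defines the game. Sections IV and V treat the attacker and the defender. Section VI derives the blinding level, and Section VII concludes. The two lemmas on monotone paths are proved in the Appendix.

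## II. Notation and definitions

Logarithms are in base 2. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a random variable.

Let $(T,V)$ be a pair of random variables on finite alphabets, with marginals $P$ and $P_V$. The alphabet of $T$ has $q$ symbols, each of probability at least $p_0$, and we put $\beta=p_0^{-1/2}$. The singular value decomposition gives

$$P_{TV}(x,y)=P(x)P_V(y)\Big(1+\sum_{a=1}^{q-1}\rho_a\,e_a(x)\zeta_a(y)\Big),\qquad 1\ge\rho_1\ge\rho_2\ge\dots\ge0. \tag{1}$$

Here $1,e_1,\dots,e_{q-1}$ is an orthonormal basis of $L^2(P)$. The $\zeta_a$ with $\rho_a>0$ are centred and orthonormal in $L^2(P_V)$, and the others are set to zero. The *maximal correlation* is $\rho_1$. Note that $\sum_a e_a(x)^2\le\beta^2$ and $q\le\beta^2$.

For $I=\{i_1<\dots<i_d\}$ and $\mathbf a\in\{1,\dots,q-1\}^d$, the *monomial* $e_{I,\mathbf a}$ of degree $d$ is defined by $e_{I,\mathbf a}(x)=\prod_r e_{a_r}(x_{i_r})$. Distinct monomials of a $P$-i.i.d. sequence are orthonormal.

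Suppose that the pairs $(\tau_i,v_i)$, $i\le n$, are i.i.d. with law $P_{TV}$, and that $t$ is produced from $\tau^n$ using independent randomness. Define

$$\Gamma(I)=\sum_{\mathbf a}\big\|\mathbb E[e_{I,\mathbf a}(\tau^n)\mid t]\big\|^2 .$$

This is a squared Hilbert–Schmidt norm, so it does not depend on the choice of the basis $e_1,\dots,e_{q-1}$. By (1), the likelihood ratio of $(t,v^n)$ with respect to the product of its marginals is

$$\sum_{I,\mathbf a}\mathbb E[e_{I,\mathbf a}(\tau^n)\mid t]\prod_r\rho_{a_r}\zeta_{a_r}(v_{i_r}).$$

If $\rho_1\le\rho$, orthogonality gives

$$\chi^2\big(P_{t,v^n}\,\|\,P_t\times P_{v^n}\big)\le\sum_{I\ne\emptyset}\rho^{2|I|}\,\Gamma(I). \tag{2}$$

We also use hypercontractivity [16, Ch. 10]. Let $Z$ be a function of independent finite-valued variables whose values all have probability at least $\lambda$. If $Z$ is a sum of terms that each involve at most $d$ of the variables, then

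$$\mathbb E Z^4\le(9/\lambda)^d(\mathbb EZ^2)^2. \tag{3}$$

## III. Source identification game with insertion of training samples

### A. Structure of the game

The clean training sequence is $\tau^n$ and the test sequence is $v^n$. Under $H_0$, the pairs $(\tau_i,v_i)$ are i.i.d. with law $P_{TV}$. Under $H_1$ they are i.i.d. with law $P\times P_V$. This is the situation when each device has an unknown i.i.d. fingerprint, observed through memoryless channels, and $H_0$ states that both sequences come from the same device.

Both players know $P_{TV}$. As in the definition of the blinding level in [1], the test sequence is not modified.

### B. Attacker's strategies

At corruption level $\alpha$, the attacker inserts at most $\alpha n/(1-\alpha)$ symbols into $\tau^n$ and obtains $t$. Thus at most a fraction $\alpha$ of $t$ is fake. The genuine samples keep their order. The free reordering allowed in [1] is harmless in that model, but here it would by itself scramble the fingerprint.

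The positions and values of the fake samples may depend on $\tau^n$ and on private randomness. They depend neither on $v^n$ nor on the hypothesis, so the corruption is *non-targeted* in the terminology of [1]. We call the attack *oblivious* if they are also independent of $\tau^n$. An oblivious attack is a random template with $n$ blanks, into which $\tau^n$ is copied.

### C. Defender's strategies and payoff

The defender observes $(t,v^n)$ and may use any acceptance region. Let $P_{fp}$ be the probability of rejecting $H_0$ when it holds, and $P_{fn}$ the probability of accepting $H_0$ when $H_1$ holds. The defender must keep $P_{fp}$ exponentially small under all attacks, and his payoff is $-P_{fn}$.

**Definition 1.** The defender *wins* at level $\alpha$ if there are $\lambda>0$ and a sequence of tests such that, for all large $n$ and all attacks, $P_{fp}\le2^{-\lambda n}$ and $P_{fn}\le 2^{-\lambda n}$. The *blinding corruption level* $\alpha_b$ is the supremum of the levels at which he wins.

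## IV. Oblivious erasure of the fingerprint

**Theorem 1.** *Let $P$ be a pmf on a finite alphabet with all probabilities at least $p_0$. There is $C=C(p_0)$ such that, for every $\rho\in(0,1]$ and all large $n$, some oblivious attack depending only on $(P,\rho,n)$ inserts at most $C\mathcal R(\rho)n$ samples and achieves, under $H_0$,*

$$\lim_{n\to\infty}\chi^2\big(P_{t,v^n}\,\|\,P_t\times P_{v^n}\big)=0 .$$

*The convergence is uniform over all $P_{TV}$ with first marginal $P$ and maximal correlation at most $\rho$. Consequently $I(t;v^n)\to0$, and every test has $P_{fp}+P_{fn}\ge1-o(1)$.*

Choosing $V=T$ gives the following.

**Corollary 1.** *For every such $P$, there are random templates of length at most $C'(p_0)n$, with $n$ blanks, with the following property. If the blanks are filled with an independent $P$-i.i.d. string $\tau^n$, the result $t$ satisfies $I(\tau^n;t)\to0$.*

The attack has two steps. The first inserts i.i.d. samples along a random path that fluctuates at all scales. Our bound $z$ on the evidence surviving at one scale then evolves roughly as $z\mapsto z+Gz^2$, where $G$ reflects the predictability of the path. This recursion diverges from every positive starting point.

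The linear term comes from small clusters of samples whose position is very uncertain. Such a cluster is visible only through the frequency of its pattern over a long stretch of $t$. The second step hides these frequencies by inserting a few biased chunks. It almost removes the linear term, so the recursion converges to zero when it starts below a threshold.

### A. An unpredictable path

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that the following holds for every power of two $m\ge4$. There are a random nondecreasing 1-Lipschitz function $F$ on $[0,2^m]$, with $F(0)=0$, and weights $\omega_m(g_1,\dots,g_c)\ge0$ satisfying*

$$\sum_{g\in\{1,\dots,2^m\}^c}\omega_m(g)\le(C_0\,m\log m)^c\qquad(c\ge1).$$

*For all integers $0\le i_0<\dots<i_c\le2^m$, with gaps $g_r=i_r-i_{r-1}$, all reals $y_r$ and all $h>0$,*

$$\Pr\{|F(i_r)-F(i_{r-1})-y_r|\le h\ \text{ for all } r\}\le h^c\,\omega_m(g).$$

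The proof is in Appendix A.

### B. The mask

A *mask* with integer parameters $(\ell,D,u,w)$ acts on a *window* made of $w$ *chunks* $X_1,\dots,X_w$, each of length $\ell$. Let $\mu=P^{\ell}$. For every monomial $e$ of a chunk with degree between 1 and $D$, define the pmf

$$\mu_e=\Big(1+\frac{e}{2\beta^D}\Big)\mu .$$

Independently for each $e$, draw $b_e\in\{0,\dots,u-1\}$ with probability $\pi(b)\propto\min(b+1,u-b)^2$. Then generate $b_e$ independent chunks from $\mu_e$ and $u-b_e$ from $\mu$. Insert all the generated chunks among $X_1,\dots,X_w$, in uniformly random order and with a uniformly random interleaving. This operation is oblivious.

**Lemma 2.** *If $X_1,\dots,X_w$ are i.i.d. with law $\mu$, then for every such monomial $e$,*

$$\Big\|\mathbb E\Big[\sum_{i}e(X_i)\,\Big|\,\text{masked window}\Big]\Big\|\le34\,\beta^D\,\frac wu .$$

*Proof.* Let $h$ be the conditional expectation. Permuting the $X_i$ changes neither their law nor the sum. We may therefore regard the output as a uniform permutation of all the chunks, so $h$ is a symmetric function of them.

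For $0\le b\le u$, let $M(b)$ be the mean of $h$ when $b_e$ is set to $b$. By symmetry, for $b<u$, changing the law of $X_1$ from $\mu$ to $\mu_e$ changes this mean to $M(b+1)$. Hence

$$\mathbb E[h\,e(X_1)\mid b_e=b]=2\beta^D\big(M(b+1)-M(b)\big).$$

Since $\|h\|^2=w\,\mathbb E[h\,e(X_1)]$, summation by parts with $\pi(-1)=0$ gives

$$\|h\|^2=2\beta^Dw\Big[\sum_{b=0}^{u-1}\big(\pi(b-1)-\pi(b)\big)M(b)+\pi(u-1)M(u)\Big].$$

The normalising constant $Z$ of $\pi$ is at least $u^3/12$, and $|\pi(b-1)-\pi(b)|\le3\min(b+1,u-b)/Z$. Therefore

$$\sum_b\frac{(\pi(b-1)-\pi(b))^2}{\pi(b)}\le\frac{108}{u^2}.$$

As $\sum_b\pi(b)M(b)^2\le\|h\|^2$, the sum in the bracket is at most $11\|h\|/u$ by Cauchy–Schwarz.

Finally, $\mu_e\le\frac32\mu$ implies

$$|M(u)|\le\tfrac32\,\mathbb E\big[|h|\mid b_e=u-1\big]\le\frac{3\|h\|}{2\sqrt{\pi(u-1)}}.$$

Since $\pi(u-1)=1/Z$, the last term in the bracket is at most $6\|h\|/u$. ∎

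### C. Definition of the attack

Fix $\delta>0$ and an absolute integer constant $D_0\ge4$, both to be chosen later. Let $\kappa_0$ be the least power of two not smaller than $\max\{e^{D_0},\beta^2,\delta,1/\delta\}$. Starting from $n_0=1$, define

$$\delta_s=2^{-s}\delta,\qquad D_s=4^sD_0,\qquad\kappa_s=\kappa_0n_s,\qquad n_{s+1}=2^{m_s}n_s,$$

where $m_s$ is the least power of two not smaller than $30D_s\log\kappa_s$. Also put

$$\ell_s=\kappa_s^4,\qquad u_s=\kappa_s^{20D_s},\qquad w_s=\kappa_s^{26D_s},\qquad W_s=w_s\ell_s,\qquad L_s=\kappa_s^{28D_s}.$$

These five numbers are powers of two. We have $W_s\le L_s\le n_{s+1}/(3\kappa_s)$ and $\sum_s1/\kappa_s\le2/\kappa_0$, and $W_s$ divides $\ell_{s+1}$.

Define $S$ by $n_S\le n<n_{S+1}$. Then $S\to\infty$ with $n$, and we assume $S\ge1$. An *$s$-interval* is a set $\{bn_s+1,\dots,(b+1)n_s\}$ with $b\ge0$. Each $(s+1)$-interval has $2^{m_s}$ *children*, which are $s$-intervals numbered from 0.

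*Step 1: displacement.* Give every $(s+1)$-interval $B$ a copy $F_B$ of the function of Lemma 1 with $m=m_s$. Also give it a variable $\xi_B$, uniform on $\{0,\dots,L_s-1\}$. Let $\eta$ be uniform on $\{0,\dots,\lfloor\delta n\rfloor\}$. All these objects are independent. If $i$ lies in child number $c$ of the $b$-th $(s+1)$-interval $B$, let

$$\phi_s(i)=\big\lfloor\delta_sn_s\big(2^{m_s}b+F_B(c)\big)\big\rfloor,\qquad\psi_s(i)=2L_sb+\xi_B .$$

Both functions are nondecreasing. Place $\tau_i$ at position

$$\operatorname{pos}(i)=i+\eta+\sum_{s=0}^{S}\phi_s(i)+\sum_{s=0}^{S-1}\psi_s(i).$$

Since $\phi_s(n)\le\delta_sn$ and $\psi_s(n)\le n/\kappa_s$ for the indices in these sums, we have $\operatorname{pos}(n)\le(1+5\delta)n$. Fill all the other positions with independent samples from $P$, up to the least multiple of $W_{S-1}$ not smaller than $(1+5\delta)n$. Call the result $t'$.

*Step 2: masking.* For $s=S-1,S-2,\dots,0$, in this order, cut the current sequence into windows of length $W_s$. Apply to each window an independent mask with parameters $(\ell_s,D_s,u_s,w_s)$. The final sequence is $t$.

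The length of $t'$ is at most $(1+6\delta)n$. A chunk at stage $s$ has at most $(q\ell_s)^{D_s}\le\kappa_s^{5D_s}$ monomials of the relevant degrees. Stage $s$ therefore multiplies the length by at most $1+1/\kappa_s$. The total number of insertions is at most $10\delta n$.

We will use two properties of the positions, valid for $s<S$.

* **(P1)** Samples from different $(s+1)$-intervals land in different $W_s$-windows of $t'$. Indeed, $\psi_s$ increases by more than $L_s\ge W_s$ between them.
* **(P2)** Samples from the same $s$-interval land within distance $\kappa_s^2$ of one another. Indeed, their distance is at most $n_s+(2\delta n_s+s)+n_s$.

### D. Analysis of the attack

Fix a nonempty $I\subseteq\{1,\dots,n\}$, and call an interval *occupied* if it meets $I$. Suppose that an occupied $(s+1)$-interval $B$ has $c+1$ occupied children, whose numbers have gaps $g_1,\dots,g_c$. Give it the weight

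$$\varpi(B)=(\delta_sn_s)^{-c}\,\omega_{m_s}(g_1,\dots,g_c),$$

with $\varpi(B)=1$ if $c=0$. Let $\varpi(I)$ be the product of the weights of all occupied $(s+1)$-intervals, for $0\le s\le S$.

We call an occupied $(s+1)$-interval $B$ *lonely* if $c=0$ and $|I\cap B|\le D_s$. Let $\nu_s(I)$ be the number of lonely $(s+1)$-intervals.

**Lemma 3.** *For every $s<S$,*

$$\Gamma(I)\le(4q)^{|I|}\,\frac{\varpi(I)}{\delta n}\,\kappa_s^{-\nu_s(I)} .$$

*Proof.* Let $d=|I|$. Fix $\mathbf a$ and omit it from the notation. We also omit the subscript $s$ from $\kappa,D,\ell,u,w,W,L$.

*Reduction to one mask.* Let $\tilde t$ be the result of applying only the masks of stage $s$ to $t'$. The stages above $s$ insert whole $W$-windows at window boundaries, independently of $(\tau^n,t')$. Stage $s$ acts separately on each window, and the stages below $s$ are further processing. Hence $t$ can be simulated from $\tilde t$ with independent randomness. By Jensen's inequality, it suffices to bound $\|\mathbb E[e_I(\tau^n)\mid\tilde t]\|$.

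Given the positions, $t'$ is i.i.d. with law $P$. The positions are therefore independent of $t'$. Let $p$ be the law of the tuple $(\operatorname{pos}(i))_{i\in I}$, and let $\mathcal M$ denote conditional expectation given $\tilde t$. Then

$$\mathbb E[e_I(\tau^n)\mid\tilde t]=\sum_Jp(J)\,\mathcal Me_J(t'). \tag{4}$$

We may extend $t'$ and its masks independently to all of $\mathbb Z$, which does not change (4).

*Spread of the positions.* Let $p'$ be the law of the same tuple after the variables $\xi_B$ in $\psi_s$ are set to zero. Thus $p$ arises from $p'$ by an independent uniform shift of each part $I\cap B$, where $B$ ranges over the occupied $(s+1)$-intervals. We claim that

$$\|p'\|^2\le\max_Jp'(J)\le\frac{\varpi(I)}{\delta n}. \tag{5}$$

A tuple $J$ prescribes the first position and the differences between consecutive positions. Condition on all the $\psi$'s, and reveal $\phi_0,\phi_1,\dots,\phi_S,\eta$ in this order.

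Consider two consecutive points of $I$ whose smallest common interval is an $(r+1)$-interval $B$. The difference of their positions involves neither $\eta$ nor any $\phi_{r'}$ with $r'>r$. Once $\phi_0,\dots,\phi_{r-1}$ are known, it prescribes an increment of $F_B$ to within $1/(\delta_rn_r)$. By Lemma 1, all the constraints attached to $B$ hold with conditional probability at most $\varpi(B)$. Different intervals use independent functions. Finally, $\eta$ produces the required first position with probability at most $1/(\delta n)$. This proves (5).

*Tensorisation.* The *pattern* of a tuple records which consecutive entries share a window. Split (4) into at most $2^d$ parts according to the pattern, and consider one part.

The variable $\mathcal Me_J$ is a product of independent centred factors, one for each window met by $J$. Write $J_B$ for the sub-tuple corresponding to $I\cap B$. If $J$ and $J'$ are in the support of $p$ and have the same pattern, then

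$$\langle\mathcal Me_J,\mathcal Me_{J'}\rangle=\prod_B\langle\mathcal Me_{J_B},\mathcal Me_{J'_B}\rangle .$$

Indeed, both sides vanish unless $J_B$ and $J'_B$ meet the same windows for every $B$. In that case the identity follows from (P1) and independence.

The part under consideration therefore has the same norm as $(\bigotimes_BA_B)\,p'$. Here $A_B$ maps the unit vector of a tuple $J$ to

$$\frac1L\sum_{\xi=0}^{L-1}\mathbb 1\{J+\xi\text{ has the required pattern}\}\;\mathcal Me_{J+\xi}.$$

This operator is the composition of an average of shifts, a coordinate projection, an isometry and a conditional expectation. Hence $\|A_B\|\le1$.

*Lonely intervals.* Let $B$ be lonely. By (P2), we may restrict $A_B$ to tuples of diameter at most $\kappa^2$. We show that this restriction has norm at most $3/\kappa$.

Index a tuple by its shape $\sigma$, that is, its class under translation, and by its first entry $j$. There are at most $\ell^D$ shapes. Given an input vector $x(\sigma,j)$, let $y$ be its moving average of length $L$ in $j$. Let $\bar y$ be the average of $y(\sigma,\cdot)$ over each window. We split $y$ into three terms.

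The first term is $y-\bar y$. Translating $y$ by fewer than $W$ positions changes it by at most $(2W/L)\|x\|$ in norm. Thus

$$\|y-\bar y\|^2=\frac1{2W}\sum_\sigma\ \sum_{j,j'\text{ in the same window}}\big(y(\sigma,j)-y(\sigma,j')\big)^2\le\Big(\frac{2W}L\Big)^2\|x\|^2\le\frac{\|x\|^2}{\kappa^2}.$$

The second term is the restriction of $\bar y$ to tuples that cross a chunk boundary. For each shape, these account for at most $\kappa^2$ of the $\ell$ starting points in a chunk. So this term has norm at most $\|x\|/\kappa$.

The third term is the restriction of $\bar y$ to tuples inside one chunk. Its image is either zero or

$$\sum_{\text{windows}}\sum_\sigma\bar y\;\mathcal M\Sigma_\sigma,$$

where $\Sigma_\sigma$ is the sum of at most $\ell$ monomials over all the chunks of the window. Lemma 2 gives $\|\mathcal M\Sigma_\sigma\|\le34\,\ell\beta^Dw/u$. Different windows contribute orthogonal terms. By Cauchy–Schwarz over the shapes, the squared norm of the image is at most

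$$\ell^D\Big(\frac{34\,\ell\beta^Dw}u\Big)^2\frac{\|x\|^2}{W}\le34^2\kappa^{4-9D}\|x\|^2\le\frac{\|x\|^2}{\kappa^2}.$$

Hence $\|A_B\|^2\le9/\kappa^2\le1/\kappa$ for lonely $B$.

It follows that the squared norm of (4) is at most $4^d\|p'\|^2\kappa^{-\nu_s(I)}$. Applying (5) and summing over $\mathbf a$ completes the proof. ∎

*Proof of Theorem 1.* Put $\gamma_s=\kappa_s^{-2^{-s-1}}$. Since $\sum_s2^{-s-1}\le1$,

$$\min_{s<S}\kappa_s^{-\nu_s(I)}\le\prod_{s<S}\gamma_s^{\nu_s(I)}.$$

By (2) and Lemma 3,

$$\chi^2\le\frac1{\delta n}\sum_{I\ne\emptyset}(4q\rho^2)^{|I|}\,\varpi(I)\prod_{s<S}\gamma_s^{\nu_s(I)}. \tag{6}$$

We evaluate this sum one scale at a time. For a nonempty subset $I$ of a fixed $s$-interval, let $\varpi_s(I)$ be the product of $\varpi(B)$ over the occupied $(r+1)$-intervals with $r<s$, with an extra factor $\gamma_r$ for each lonely one. Define

$$z_s(x)=\frac1{n_s}\sum_{I}\varpi_s(I)\,x^{|I|},\qquad G_s=\frac{C_0\,m_s\log m_s}{\delta_s}.$$

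Then $z_0(x)=x$. Let $z_s^{>}$ be the part of the polynomial $z_s$ of degree above $D_s$.

In an $(s+1)$-interval, the first occupied child has at most $2^{m_s}$ possible locations. Summing over the gaps to the other occupied children by Lemma 1, we get, for $x\ge0$,

$$z_{s+1}(x)\le\gamma_sz_s(x)+z_s^{>}(x)+z_s(x)\sum_{c\ge1}\big(G_sz_s(x)\big)^c. \tag{7}$$

To control $z_s^>$ we decrease $x$ slightly at each scale, as in Newton-type iterations for analytic functions. Let

$$x_0=4eq\rho^2,\qquad x_{s+1}=x_s\exp(-2^{-s-1}).$$

Then $x_s\ge4q\rho^2$ for all $s$, and $z_s^{>}(x_{s+1})\le\exp(-D_02^{s-1})\,z_s(x_s)$. Moreover $\log\kappa_s\ge4^s\log\kappa_0$, so $\gamma_s\le\exp(-D_02^{s-1})$ as well.

Since $\log\kappa_{s+1}\le2m_s$, we have $m_{s+1}\le120D_{s+1}m_s$. Hence $G_{s+1}/G_s\le C_1D_0^2\,16^s$ for an absolute constant $C_1$. Put $y_s=G_sz_s(x_s)$. As long as $y_s\le1/2$, inequality (7) yields

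$$y_{s+1}\le C_1D_0^2\,16^s\big(2\exp(-D_02^{s-1})+2y_s\big)\,y_s .$$

Choose $D_0$ so that $2C_1D_0^2\,16^s\exp(-D_02^{s-1})\le1/32$ for all $s\ge0$. Then choose $\varepsilon\le1/2$ so that $2C_1D_0^2\varepsilon\le1/32$. If $y_0\le\varepsilon$, induction gives

$$y_s\le\varepsilon\,16^{-s}\qquad(0\le s\le S).$$

In the single occupied $(S+1)$-interval, the first occupied child has at most $2n/n_S$ possible locations. The sum in (6) is therefore at most $2n\,z_S(x_S)/(1-y_S)$. As $\delta G_S\ge1$, we conclude that

$$\chi^2\le\frac{4z_S(x_S)}{\delta}\le4\varepsilon\,16^{-S}\longrightarrow0 .$$

It remains to ensure that $y_0\le\varepsilon$. We have

$$y_0=\frac{4eq\,C_0\,\rho^2\,m_0\log m_0}{\delta},\qquad m_0\le60D_0\log\kappa_0 .$$

Take $\delta=A\,\mathcal R(\rho)$ with $A\ge2$. Then $\log\kappa_0=O(\log(16/\rho)+\log A)$, and hence $y_0=O((\log A)^2/A)$, with constants depending only on $p_0$. A sufficiently large $A=A(p_0)$ gives $y_0\le\varepsilon$, and we take $C=10A$.

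The law of $(t,v^n)$ under $H_1$ is $P_t\times P_{v^n}$. The mutual information is at most $\log(1+\chi^2)$, and the total variation distance is at most $\frac12\sqrt{\chi^2}$. The last two claims follow. ∎

## V. A winning strategy for the defender

We now show that the rate in Theorem 1 has the right order for small $\rho$, even for attacks that are not oblivious.

**Theorem 2.** *Suppose that all symbols have probability at least $p_0$ under both $P$ and $P_V$. There are $c,\rho_0>0$, depending only on $p_0$, with the following property. If the maximal correlation is $\rho\in(0,\rho_0]$, then some test has $P_{fp}$ and $P_{fn}$ exponentially small in $n$, uniformly over all non-targeted attacks with at most $c\mathcal R(\rho)n$ insertions.*

An *$(N,k)$-path* is a nondecreasing map $f:\{0,\dots,N\}\to\{0,\dots,k\}$. The *overlap* $o(f,f')$ is the number of $i\ge1$ with $f(i)=f'(i)$. The next lemma limits how unpredictable any random path can be. It is proved in Appendix B.

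**Lemma 4.** *There are absolute constants $c_0,k_0>0$ such that the following holds. Let $N$ be a power of two and $k_0\le k\le N$. Put $K=\lfloor\frac12\log k\rfloor$ and $G=(N/k)K\log K$. There is an integer $d\in[K,2K]$, depending only on $k$, such that any two i.i.d. random $(N,k)$-paths satisfy*

$$\mathbb E\binom{o(f,f')}{d}\ge(c_0G)^d .$$

*Proof of Theorem 2.* Let $\delta=c\mathcal R(\rho)$. We choose $c\le1$ first, and then $\rho_0$. Let $N$ be the least power of two not smaller than $\delta^{-1.01}$, and let $k=\lceil8\delta N\rceil$. Take $K,G,d$ from Lemma 4. For small $\rho$,

$$k_0\le k\le18N^{0.01},\qquad k\le16^d,\qquad G\ge N^{0.98},\qquad\rho^2G\ge c_1/c, \tag{8}$$

where $c_1>0$ is absolute.

*Regular segments.* Consider a segment of $t$ of length $N+k'$, with $0\le k'\le k$, and let $x_j$ be the value of $e_1$ at its $j$-th symbol. Call the segment *regular* if, for all $(N,k')$-paths $f,f'$,

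$$\Big|\sum_{i=1}^Nx_{i+f(i)}\,x_{i+f'(i)}-o(f,f')\Big|\le N^{0.7}. \tag{9}$$

Call a block of $N$ clean samples *typical* if, for every lag $0\le u\le k$, all sums of $e_1(\tau_i)e_1(\tau_{i+u})-\mathbb 1\{u=0\}$ over intervals of the block have modulus at most $N^{0.6}$. By Azuma's inequality and a union bound, a block is typical with probability at least $0.9$ when $\rho$ is small.

Inserting at most $k$ symbols into a typical block always gives a regular segment. To see this, split $\{1,\dots,N\}$ at the jumps of $f$ and $f'$. Remove the at most $2k$ indices at which either path points to an inserted symbol. At most $4k+1$ intervals remain. On each of them the two paths read the clean block at a constant lag, which is zero exactly when $f=f'$. The left side of (9) is thus at most $(4k+1)N^{0.6}+2k(\beta^2+1)\le N^{0.7}$.

*The local statistic.* For a regular segment, define the vectors

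$$\Phi_f=\Big(\prod_{i\in I}x_{i+f(i)}\Big)_{I\subseteq\{1,\dots,N\},\ |I|=d}.$$

Then $\langle\Phi_f,\Phi_{f'}\rangle$ is the elementary symmetric polynomial $E_d(y)$ in the variables $y_i=x_{i+f(i)}x_{i+f'(i)}$.

Write $d!\,E_d(y)$ as the signed sum, over permutations of $d$ points, of products of power sums indexed by the cycles. A power sum of order $j\ge2$ has modulus at most $\|y\|^j$, and at most $\binom djd^j$ permutations move exactly $j$ points. With $Y=\sum_iy_i$, this gives

$$|d!\,E_d(y)-Y^d|\le(|Y|+d\|y\|)^d-|Y|^d .$$

Let $o=o(f,f')$ and $\Delta=2N^{0.7}$. Since $d\|y\|\le d\beta^2\sqrt N\le N^{0.7}$, inequality (9) implies

$$d!\,E_d(y)\ge2o^d-(o+\Delta)^d\ge\tfrac12o^d-(4d\Delta)^d .$$

The last step follows by treating the cases $o\ge3d\Delta$ and $o<3d\Delta$ separately. Hence $E_d(y)\ge\frac12\binom od-(4e\Delta)^d$. By Lemma 4 and (8), every convex combination of the $\Phi_f$ has squared norm at least $\frac14(c_0G)^d$.

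Let $\Psi$ be the point of least norm in this convex hull, so that $\langle\Psi,\Phi_f\rangle\ge\|\Psi\|^2$ for all $f$. For a block $v_1,\dots,v_N$ of the test sequence, define

$$Z=\frac1{\|\Psi\|}\sum_{|I|=d}\Psi_I\prod_{i\in I}\zeta_1(v_i),\qquad\vartheta=\tfrac14(c_0\rho^2G)^{d/2}.$$

We say that the block *matches* a segment if the segment is regular and $|Z|\ge\vartheta$.

Under $H_1$, given $t$, we have $\mathbb EZ^2=1$. A match therefore has probability at most $\vartheta^{-2}$.

Under $H_0$, condition on $\tau^n$ and on the attack. Suppose that a regular segment contains the corresponding clean block along the path $f$. The $v_i$ are conditionally independent, with $\mathbb E\zeta_1(v_i)=\rho\,e_1(\tau_i)$. Therefore

$$\mathbb EZ=\rho^d\,\frac{\langle\Psi,\Phi_f\rangle}{\|\Psi\|}\ge2\vartheta .$$

By (1), every value of $v_i$ has conditional probability at least $p_0(1-\rho\beta^2)\ge p_0/2$. The Paley–Zygmund inequality and (3) show that a match has probability at least

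$$\tfrac9{16}(p_0/18)^d\ge p:=(p_0/36)^d .$$

*The global test.* Divide $v^n$ into $b=\lfloor n/N\rfloor$ blocks and put $r=\lceil pb/8\rceil$. Accept $H_0$ if there are block numbers $0\le a_1<\dots<a_r<b$ and integer offsets

$$0\le o_1\le o_1'\le o_2\le\dots\le o_r'\le\delta n,\qquad o_j'-o_j\le k,$$

such that, for each $j$, block $a_j$ matches the segment of $t$ from position $a_jN+1+o_j$ to position $(a_j+1)N+o_j'$. Note that $\delta n\le kb/4$ for $n\ge N$.

Under $H_0$, at least $3b/4$ clean blocks are typical, except with probability exponentially small in $b$. At most $b/4$ blocks receive more than $k$ insertions. So at least $b/2$ blocks have a regular true segment. Given $\tau^n$ and the attack, they match these segments independently, each with probability at least $p$. By the Chernoff bound, fewer than $r$ of them match with probability at most $e^{-pb/8}$.

Under $H_1$, distinct test blocks are independent given $t$. A union bound gives

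$$P_{fn}\le\binom br\binom{\lfloor\delta n\rfloor+2r}{2r}\vartheta^{-2r}\le\big(32e^3k^2p^{-3}\vartheta^{-2}\big)^r\le\Big[512e^3\Big(\frac{256\,(36/p_0)^3}{c_0\rho^2G}\Big)^d\Big]^r .$$

By (8), a sufficiently small $c=c(p_0)$ makes this at most $2^{-r}$. Since $N$ and $p$ do not depend on $n$, both error probabilities are exponentially small in $n$. ∎

## VI. Blinding corruption level and comparison with replacement

### A. Blinding corruption level

**Theorem 3.** *Suppose that all marginal probabilities are at least $p_0$. There are $c,C,\rho_0>0$, depending only on $p_0$, such that for maximal correlation $\rho\in(0,\rho_0]$,*

$$c\,\rho^2\log\frac1\rho\,\log\log\frac1\rho\ \le\ \alpha_b\ \le\ C\,\rho^2\log\frac1\rho\,\log\log\frac1\rho .$$

*The same bounds hold if the attacker is restricted to oblivious attacks.*

*Proof.* By Theorems 1 and 2, the ratio $\alpha_b/(1-\alpha_b)$ lies between two constant multiples of $\mathcal R(\rho)$, for either class of attacks. Moreover $\mathcal R(\rho)\to0$ as $\rho\to0$, and $\mathcal R(\rho)$ is asymptotic to $\rho^2\log(1/\rho)\log\log(1/\rho)$. ∎

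For weak fingerprints, keeping the training sequence secret therefore raises the blinding level by at most a constant factor.

### B. Bernoulli sources and replacement of training samples

Let $T$ and $V$ be uniform on $\{-1,1\}$, with $\mathbb E[TV]=\rho>0$. Suppose now that the attacker reads $\tau^n$ and replaces at most $\alpha n$ samples in place.

**Proposition 1.** *The blinding level for non-targeted replacement is $1/2$. If the attacker also reads $v^n$, the defender still wins for every $\alpha<\rho/4$.*

*Proof.* Consider the statistic $\sum_it_iv_i$. For a non-targeted attack, its terms are independent given $(\tau^n,t)$. Its conditional mean is at least $\rho(1-2\alpha)n$ under $H_0$, and zero under $H_1$. By Hoeffding's inequality, the defender wins for $\alpha<1/2$. For $\alpha>1/2$, the attacker can turn $\tau^n$ into the all-ones sequence with probability tending to one.

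Any attack, targeted or not, changes $\sum_i\tau_iv_i$ by at most $2\alpha n$. The threshold $\rho n/2$ therefore succeeds when $\alpha<\rho/4$. ∎

For a weak fingerprint, an attacker who sees nothing and only adds samples thus needs far fewer fake samples than one who sees both sequences and replaces samples.

## VII. Conclusions

We determined the order of the blinding corruption level for non-targeted insertions into the training sequence of a weakly fingerprinted, finite-alphabet memoryless source. Above a constant multiple of $\mathcal R(\rho)$, the corrupted training sequence becomes asymptotically independent of the test sequence, although the attacker never looks at the data and every genuine sample is still present.

The results are asymptotic. The constants are large and unmatched, and our bound in Theorem 1 tends to zero very slowly. We have not identified an equilibrium profile or the optimal error exponents below the blinding level. Theorem 1 also bounds the level for targeted insertion from above, but Theorem 2 does not cover that case. Continuous alphabets, sources with memory and simultaneous distortion of the test sequence are left for future work.

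## Appendix

In this appendix, the unspecified positive constants $C$ and $c'$ are absolute and may change from line to line.

### A. Proof of Lemma 1

*Construction.* A *group* is a set of integers $\mathcal G=[a2^r,(a+1)2^r)\subseteq[0,m)$, and its *index* is $(a-1)2^r$. For $p\in\mathbb Z$, the $p$-th digit of a real $x\ge0$ is $\lfloor2^{-p}x\rfloor\bmod2$.

We assign a level $j(x)$ to each $x$. Start from the group $[0,m)$. Replace the current group by its lower or upper half, according to the digit of $x$ at the group's index. Stop at a singleton $\{j(x)\}$. The indices read in this process are strictly increasing.

On a dyadic interval $Q$ of length $2^i$, the digits of index at least $i$ are constant, and the others are independent fair bits. This has two consequences.

* **(a)** If $0\le i<m$, then $j(x)=i$ on a fraction $1/m$ of $Q$. Indeed, every group strictly containing $\{i\}$ has index below $i$.
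* **(b)** If $i\ge0$, $r\ge1$ and $i+3\cdot2^r\le m$, then some level $j\in[i+2^r,\,i+3\cdot2^r)$ is taken on a fraction $2^r/m$ of $Q$.

To prove (b), take the first group of size $2^r$ whose index is at least $i$. It lies in the stated range, and the groups strictly containing it have indices below $i$. It is therefore reached on a fraction $2^r/m$ of $Q$. From then on only constant digits are read.

Attach an independent uniform variable $U_Q\in[0,1]$ to every dyadic interval $Q$. Let $Q(x)$ be the dyadic interval of length $2^{j(x)}$ that contains $x$, and define

$$F(y)=\int_0^yU_{Q(x)}\,dx .$$

This function is nondecreasing and 1-Lipschitz, and its increments are linear forms in the $U_Q$ with $1\le|Q|\le2^{m-1}$. By (a), the coefficient of such a $U_Q$ in the increment over a gap is at most $|Q|/m$. It equals $|Q|/m$ if the gap contains $Q$, and it vanishes if the gap misses $Q$.

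*Choice of variables.* Order the gaps $[i_{r-1},i_r)$ by length, breaking ties by index. The *parent* of a gap is the smaller of the nearest larger gaps on its left and on its right, among those that exist. This defines the Cartesian tree of the gaps, which has at most $4^c$ possible forms. Let $\hat g_r$ be the length of the parent, with $\hat g_r=2^m$ for the largest gap. Put $\lambda_r=1+\log(\hat g_r/g_r)$.

Gap $r$ contains a dyadic interval $Q_r$ with $|Q_r|>g_r/4$ and $1\le|Q_r|\le2^{m-1}$. The variable $U_{Q_r}$ enters only increment $r$, with coefficient $b_r=|Q_r|/m$.

Call gap $r$ *free* if $\lambda_r\ge7$. For a free gap, let $r'\ge1$ be maximal with $3\cdot2^{r'}\le\lambda_r-1$, so that $2^{r'}\ge\lambda_r/7$. Applying (b) to $Q_r$ gives a dyadic interval $Q'_r\supset Q_r$ with $g_r<|Q'_r|<\hat g_r$. Its variable has coefficient at least $\lambda_rb_r/7$ in increment $r$.

Since $|Q'_r|<\hat g_r$, the interval $Q'_r$ cannot cross either of the nearest larger gaps. If it meets a larger gap, it is therefore shorter than that gap and contains one of its endpoints. It follows that the $Q'_r$ are distinct. They also differ from all the $Q_r$, because none of them lies inside a single gap.

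For the same reason, the intervals $Q'$ that belong to smaller gaps and meet gap $r$ have total length at most $4g_r$. Their variables contribute between $0$ and $16b_r$ to increment $r$.

*The probability bound.* Integrate first over the variables $U_{Q_r}$. Given all other variables, the $c$ events are independent, and event $r$ has probability at most $\min(1,2h/b_r)$.

Remove from increment $r$ the contributions of $U_{Q_r}$ and of the variables $U_{Q'}$ of smaller gaps. Event $r$ is impossible unless the remainder lies in a fixed interval of length $2h+17b_r$. Now integrate over the $U_{Q'_r}$, from the smallest free gap to the largest. Each free gap contributes a further factor of at most $7(2h+17b_r)/(\lambda_rb_r)$.

We have $\min(1,2h/b_r)(2h+17b_r)\le36h$, and $\lambda_r<7$ for gaps that are not free. Every gap thus contributes at most $Chm/(g_r\lambda_r)$. The required bound holds with

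$$\omega_m(g)=\prod_{r=1}^c\frac{Cm}{g_r\lambda_r}.$$

Finally, for $1\le\hat g\le2^m$, a dyadic decomposition gives

$$\sum_{g\le\hat g}\frac1{g\,(1+\log(\hat g/g))}\le C\log m .$$

For a fixed Cartesian tree, sum over the gap lengths from the leaves to the root. Summing then over the at most $4^c$ trees gives $\sum_g\omega_m(g)\le(C_0m\log m)^c$. ∎

### B. Proof of Lemma 4

Let $N=2^\nu$ and $\Lambda=k/N$. Then $\nu\ge2K$, and we may assume that $K$ is large. A *$j$-block* is an integer interval $(a2^j,(a+1)2^j]$. We identify a path with its graph. We have

$$\mathbb E\binom{o(f,f')}d=\sum_{|A|=d}\Pr\{A\subseteq f\}^2, \tag{A1}$$

where $A$ ranges over sets of lattice points with positive abscissae. We will bound (A1) by Cauchy–Schwarz against an explicit weight function.

*Localisation.* For a given path, let $\sigma_j$ be its least average slope on a $j$-block. Then $0\le\sigma_j\le\sigma_{j+1}\le\Lambda$. Let $J\in\{0,\dots,\nu\}$ minimise $\sigma_j-2\Lambda j/K$. Then $J\ge\nu-K/2$, and

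$$\sigma_J-\sigma_j\le2\Lambda(J-j)/K\qquad(j\le J). \tag{A2}$$

Choose a $J$-block $\mathcal W$ of slope $\sigma=\sigma_J$, and put $L=2^J$.

The block $\mathcal W$ and the values of $f$ at its ends have at most $k^3$ joint possibilities. We condition both paths on the most probable one. This costs a factor $k^{-6}\ge16^{-6K}$ in (A1), which is absorbed into $c_0^d$ because $d\ge K$.

For $J-K\le j<J$, let

$$h_j=\lceil8\Lambda2^j(J-j)/K\rceil .$$

Since $\Lambda2^j\ge K$, we have $2^j/h_j\ge K/(9\Lambda(J-j))$. Divide $\mathcal W\times\mathbb Z$ into *$j$-cells*: the cell of a point $(i,y)$ is determined by the $j$-block of $i$ and by $\lfloor(y-\sigma i)/h_j\rfloor$. Each $j$-cell has $2^jh_j$ points.

We claim that the path meets at most $4L/2^j$ of the $j$-cells. Put $g(i)=f(i)-\sigma i$, and let $i$ lie in a $j$-block $(a,b]$. Decompose each of $(a,i]$ and $(i,b]$ into blocks of distinct levels. Summing (A2) over these levels gives

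$$g(a)-h_j\le g(i)\le g(b)+h_j .$$

Over $(a,b]$, the path therefore meets at most $(g(b)-g(a))/h_j+4$ cells. The differences $g(b)-g(a)$ sum to zero over $\mathcal W$, and the claim follows.

*Ranges of scales.* Let $d_0=2^S$ be the least power of two not smaller than $\log K$. For $1\le s\le S$, define

$$\mathcal J_s=\big\{j:\ K^{1/2+2^{-s-1}}<J-j\le K^{1/2+2^{-s}}-K^{1/4}\big\},\qquad\Gamma_s=\sum_{j\in\mathcal J_s}\frac{2^j}{h_j}.$$

Since $2^s<2\log K$, estimating the harmonic sum gives $\Gamma_s\ge c'2^{-s}G$.

Put $j_0=0$ and $j_s=\max\mathcal J_s$. Every $j\in\mathcal J_s$ satisfies $j\ge j_{s-1}+K^{1/4}$. Also $J\ge j_S+K^{1/2}$.

For points $a,b\in\mathcal W\times\mathbb Z$, let

$$\mathcal H_s(a,b)=\frac1{\Gamma_s}\sum_{j\in\mathcal J_s}\frac{\mathbb 1\{a,b\text{ are in the same }j\text{-cell}\}}{h_j}.$$

A path has at most $2^j$ points in a $j$-cell, and the cell has $2^jh_j$ points. Hence

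$$\sum_{b\in f}\mathcal H_s(a,b)\le1,\qquad\sum_b\mathcal H_s(a,b)^2\le\frac2{\Gamma_s^2}\sum_{\substack{j,j'\in\mathcal J_s\\ j\le j'}}\frac{2^j}{h_{j'}}\le\frac4{\Gamma_s}. \tag{A3}$$

*The weights.* We define weights $\theta_s$ on sets of $2^s$ points of $\mathcal W\times\mathbb Z$ with distinct abscissae. Let $\theta_0=1$. For $s\ge1$, split the set into its earlier half $A$ and its later half $B$, with first points $a$ and $b$. Put

$$\theta_s(A\cup B)=\theta_{s-1}(A)\,\theta_{s-1}(B)\,\mathcal H_s(a,b)\,\mathbb 1\{a,b\text{ lie over different }j_{s-1}\text{-blocks}\}.$$

By induction, a set with $\theta_s\ne0$ lies over a single $j_s$-block.

Let $V_s$ be the supremum over $a$ of $\sum\theta_s(A)^2$, where the sum is over the sets with first point $a$. By (A3), $V_s\le4V_{s-1}^2/\Gamma_s$. Therefore

$$V_S\le\prod_{s=1}^S\Big(\frac{C2^s}G\Big)^{2^{S-s}}\le C^{d_0}G^{1-d_0}. \tag{A4}$$

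For $a\in f$, let $M_s(a)$ be the total $\theta_s$-weight of the subsets of $f$ with first point $a$. By (A3) and induction, $M_s(a)\le1$. Put $\mu_s=L^{-1}\sum_aM_s(a)$, so that $\mu_0=1$.

Fix $j\in\mathcal J_s$, and sum $M_{s-1}(a)M_{s-1}(b)$ over the ordered pairs of points of $f$ in the same $j$-cell. By Cauchy–Schwarz and the bound on the number of cells met, this sum is at least $2^jL\mu_{s-1}^2/4$. The pairs over the same $j_{s-1}$-block contribute at most $2^{j_{s-1}}L\mu_{s-1}$. Consequently

$$\mu_s\ge\frac{\mu_{s-1}}2\Big(\frac{\mu_{s-1}}4-2^{-K^{1/4}}\Big).$$

For large $K$, induction gives $\mu_s\ge\mu_{s-1}^2/16$, and so

$$\mu_s\ge16^{1-2^s}\ge16^{-d_0}\ge K^{-8}\qquad(s\le S). \tag{A5}$$

*Conclusion.* Let $R=\lceil K/d_0\rceil$ and $d=Rd_0$, so that $d\in[K,2K]$. Over $\mathcal W$, all the conditioned paths lie in a fixed rectangle with at most $L(\Lambda L+1)\le2\Lambda L^2$ points.

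Define $\theta(A_1\cup\dots\cup A_R)=\prod_i\theta_S(A_i)$ when the $A_i$ lie over distinct $j_S$-blocks and have their first points in this rectangle. Set $\theta=0$ on all other sets. Then

$$\sum_A\theta(A)^2\le\frac{(2\Lambda L^2V_S)^R}{R!}.$$

Along any conditioned path, the total mass $\sum_aM_S(a)$ is at least $16^{-d_0}L$ by (A5). Each $j_S$-block carries mass at most $2^{j_S}\le2^{-\sqrt K}L$. For large $K$, any $R$ blocks therefore carry at most half of the total. Choosing the $R$ blocks one at a time gives

$$\sum_{A\subseteq f}\theta(A)\ge\frac{(16^{-d_0}L/2)^R}{R!}.$$

Take expectations under the conditioned law, and apply Cauchy–Schwarz and (A4):

$$\sum_{|A|=d}\Pr\{A\subseteq f\}^2\ge\frac1{R!}\Big(\frac{16^{-2d_0}}{8\Lambda V_S}\Big)^R\ge\Big(\frac{(c'G)^{d_0}}{\Lambda GR}\Big)^R .$$

Since $\Lambda GR\le K^3\le8^{d_0}$, the right side is at least $(c'G/8)^d$. Restoring the conditioning factor proves the lemma. ∎
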